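\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal control of storage for arbitrage:\\ a short proof by clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Cruise, Gibbens and Zachary gave a construction, local in time, of
  an optimal control and its Lagrange multipliers for a store trading
  against known convex costs.  We obtain the same control, and
  multipliers certifying it, from one identity: clipping the level of
  the store is equivalent to clipping its reference price.  The
  construction becomes two one-line recursions, a form of dynamic
  programming, and its verification needs no restarts or value
  functions.  We assume a finite capacity, a feasible problem and
  real-valued convex costs, which need not be smooth or strictly
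  convex.  The recursions show how far ahead each decision looks.
  With one further argument they also prove the original stagewise
  construction correct, ties being broken by an explicit rule.
\end{abstract}

\section{Introduction}

How can the owner of an energy store be sure that today's trade is the
best one without examining the whole future?  Cruise, Gibbens and
Zachary~\cite{CGZ} answered this question for known convex costs.
They attach a \emph{reference price} to each time.  A feasible control
is optimal if each trade is a best response to the current price, and
the price rises only when the store is full and falls only when it is
empty.  Their main result \cite[Theorem~2]{CGZ} is a construction,
local in time, of such a control and such prices.

That construction works in stages.  A stage sorts constant trial
prices by the way in which they violate the constraints, finds the
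threshold, distinguishes three cases, and selects a time at which to
restart.  One must check that every threshold is finite, that a
restart time exists, and that successive thresholds fit together.  The
argument in \cite{CGZ} is for strictly convex costs, the general case
being left to a remark.  The theory is developed further
in~\cite{CFGZ}.

Here we never let a trial fail.  We run the store at a constant price
and clip its level whenever it leaves the permitted range.  Each such
clipping can be exchanged for a clipping of the price
(Lemma~\ref{lem:clip}).  Making these exchanges backwards in time
gives the control and the prices, and the optimality conditions can
then be read off (Theorem~\ref{thm:main}).

The two passes are not new as a computational device.  They are the
add-and-clip recursions of Johnson~\cite{Joh} and of Kolmogorov, Pock
and Rol\'inek~\cite{KPR} for total variation problems, applied to the
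dual of the storage problem.  Closely related algorithms are given
in~\cite{SHG} for quadratic costs and in~\cite{TL,Gir} for piecewise
linear costs.  Those works argue through value functions or the optima
of subproblems.  Our contribution is a direct verification which needs
neither, and its use to prove the theorem of~\cite{CGZ}.  The device
for breaking ties is also borrowed: it appears in~\cite{ACS}, which
builds on~\cite{CFGZ}.

The simplification lies in Lemma~\ref{lem:clip} and
Theorem~\ref{thm:main}, which replace the stages altogether.  The
stagewise procedure in its original wording needs the additional
argument of Theorem~\ref{thm:stage}.  With that included, our proof is
no shorter than the strictly convex sketch in~\cite{CGZ}, but it
covers ties and proves that the thresholds are finite.

Section~\ref{sec:problem} states the problem and the optimality
conditions.  Section~\ref{sec:algorithm} gives the construction, its
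proof and its locality, and Section~\ref{sec:stage} recovers the
stagewise form.  Section~\ref{sec:small} works through an example, and
Section~\ref{sec:conclusions} comments on the argument.

\section{Problem formulation and optimality conditions}
\label{sec:problem}

The store has capacity $E$, with $0<E<\infty$.  At each time
$t=1,\dots,T$ its level changes by an amount $x$ in $X=[-P_o,P_i]$,
where $P_o,P_i\in[0,\infty]$.  The change costs $C_t(x)$, where
$C_t:\mathbb{R}\to\mathbb{R}$ is convex.  The end levels
$S^*_0,S^*_T\in[0,E]$ are given.  Put
\[
  K_t=[0,E]\quad(1\le t<T),\qquad K_T=\{S^*_T\},
\]
and write $x_t(S)=S_t-S_{t-1}$ for a path $S=(S_0,\dots,S_T)$.  The
problem is
\begin{compactitem}
\item[$\mathbf{P}$:] minimise $\sum_{t=1}^T C_t(x_t(S))$ subject to
  $S_0=S^*_0$ and to $S_t\in K_t$, $x_t(S)\in X$ for $1\le t\le T$.
\end{compactitem}
This includes the convention of~\cite{CGZ} that output beyond the rate
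limit is allowed but unpaid: take $P_o=\infty$ and let $C_t$ be
constant beyond that limit.

The following sufficient condition and its proof are those of
\cite[Theorem~1]{CGZ}.

\begin{theorem}
  \label{thm:suff}
  A path $S^*$ solves $\mathbf{P}$ if there are real numbers
  $\mu^*_1,\dots,\mu^*_T$ such that
  \begin{compactenum}[(i)]
  \item $S^*$ is feasible;
  \item $x_t(S^*)$ minimises $C_t(x)-\mu^*_tx$ on $X$, for each $t$;
  \item for $t<T$, $\mu^*_{t+1}>\mu^*_t$ only if $S^*_t=E$, and
    $\mu^*_{t+1}<\mu^*_t$ only if $S^*_t=0$.
  \end{compactenum}
\end{theorem}

\begin{proof}
  For feasible $S$, condition (ii) and summation by parts give
  \begin{multline*}
    \sum_{t=1}^T\bigl[C_t(x_t(S))-C_t(x_t(S^*))\bigr]\\
    \ge\sum_{t=1}^{T-1}(\mu^*_{t+1}-\mu^*_t)(S^*_t-S_t).
  \end{multline*}
  Each term on the right is nonnegative by (iii).
\end{proof}

From now on $X$ is bounded.  Nothing is lost, since an infinite rate
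limit may be replaced by $E+1$.  Feasible increments lie in $[-E,E]$,
so (i) is unaffected.  So is (ii), because a local minimum of a convex
function is global.

\section{Algorithm}
\label{sec:algorithm}

We first label the best responses.  The minimisers of $C_t(x)-\mu x$
on $X$ form an interval $[x^-_t(\mu),x^+_t(\mu)]$.  Order
$\Theta=\mathbb{R}\times[0,1]$ lexicographically, and for
$\theta=(\mu,\kappa)\in\Theta$ put
\[
  x^*_t(\theta)=(1-\kappa)\,x^-_t(\mu)+\kappa\,x^+_t(\mu).
\]
We call $\mu$ the \emph{price} of $\theta$.  For strictly convex costs
$\kappa$ plays no part, and $\theta$ may be read as a real number.

Adding two minimising inequalities shows that
$x^+_t(\mu)\le x^-_t(\mu')$ for $\mu<\mu'$.  Each $x\in X$ is a
minimiser when $\mu$ is a subgradient of $C_t$ at $x$.  Hence $x^*_t$
is nondecreasing and maps $\Theta$ onto $X$, and so it is continuous
in the order topology.  The order on $\Theta$ is dense and has the
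least upper bound property, so continuous real functions on $\Theta$
obey the intermediate value theorem \cite[\S24]{Mun}.

For a nonempty closed interval $A$ of $\mathbb{R}$ or of $\Theta$,
write $[y]_A$ for $y$ \emph{clipped} to $A$.  This is $y$ if $y\in A$,
it is $\max A$ if $y$ lies above $A$, and it is $\min A$ if $y$ lies
below $A$.

\begin{lemma}
  \label{lem:clip}
  Let $f:\Theta\to\mathbb{R}$ be continuous and nondecreasing, let $K$
  be a compact interval, and suppose that the closed interval
  $I=f^{-1}(K)$ is nonempty.  Then
  \[
    [f(\theta)]_K=f([\theta]_I)\qquad\text{for all }\theta\in\Theta.
  \]
\end{lemma}

\begin{proof}
  For $\theta\in I$ both sides are $f(\theta)$.  If $\theta$ lies above
  $I$ then $f(\theta)>\max K$, and the intermediate value theorem gives
  $f(\max I)=\max K$.  The remaining case is symmetric.
\end{proof}

The \emph{forward pass} holds $\theta$ constant and clips the level.
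Starting from $R_0\equiv S^*_0$, define for $t=1,\dots,T$
\begin{equation}
  \label{eq:forward}
  f_t=R_{t-1}+x^*_t,\qquad R_t=[f_t]_{K_t}.
\end{equation}
These are continuous nondecreasing functions of $\theta$.  Let
$I_t=f_t^{-1}(K_t)$.  The \emph{backward pass} clips the price.
Starting from any $\theta_{T+1}\in\Theta$, define for $t=T,\dots,1$
\begin{equation}
  \label{eq:backward}
  \theta_t=[\theta_{t+1}]_{I_t},\qquad S^*_t=R_t(\theta_{t+1}),
\end{equation}
and let $\mu^*_t$ be the price of $\theta_t$.

\begin{theorem}
  \label{thm:main}
  If $\mathbf{P}$ is feasible then every $I_t$ is nonempty, and the
  pair $(S^*,\mu^*)$ defined by \eqref{eq:forward} and
  \eqref{eq:backward} satisfies (i)--(iii).
\end{theorem}

\begin{proof}
  Let $S$ be feasible.  For large $\theta$ every $x^*_t(\theta)$ equals
  $P_i$, so induction gives $f_t(\theta)\ge S_t$ and
  $R_t(\theta)\ge S_t$.  For small $\theta$ the inequalities are
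  reversed.  Thus $f_t$ takes the value $S_t\in K_t$, and
  $I_t\ne\emptyset$.

  By Lemma~\ref{lem:clip},
  \begin{equation}
    \label{eq:key}
    S^*_t=[f_t(\theta_{t+1})]_{K_t}=f_t(\theta_t)
    =S^*_{t-1}+x^*_t(\theta_t),
  \end{equation}
  which gives (i) and (ii).  If $t<T$ and $\theta_{t+1}>\theta_t$, then
  $\theta_{t+1}$ lies above $I_t$, so $f_t(\theta_{t+1})>E$ and
  $S^*_t=E$.  Likewise $\theta_{t+1}<\theta_t$ forces $S^*_t=0$.  This
  gives (iii).
\end{proof}

The backward pass need not wait until time $T$, because repeated
clipping can forget its starting point.  Fix $S^*_0$ and
$C_1,\dots,C_\tau$, and compute $I_1,\dots,I_\tau$ with every $K_s$
equal to $[0,E]$.  These intervals are nonempty, since the store may
stay idle.  A \emph{continuation} is a choice of $T\ge\tau$, of the
later costs, of a final level making $\mathbf{P}$ feasible, and of
$\theta_{T+1}$.  Write $\pi_s=[\,\cdot\,]_{I_s}$, and for $t\le\tau$
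put
\[
  J=\pi_t\pi_{t+1}\cdots\pi_{\tau-1}(I_\tau).
\]

\begin{theorem}
  \label{thm:local}
  As the continuation varies, $\theta_t$ ranges over exactly $J$, and
  $S^*_t$ over exactly $f_t(J)$.  If
  $I_t\cap\dots\cap I_\tau=\emptyset$ then $J$ is a single point, and
  $(S^*_s,\mu^*_s)_{s\le t}$ is the same for every continuation.
\end{theorem}

\begin{proof}
  Every continuation has $\theta_\tau\in I_\tau$.  Conversely, any
  $\theta\in I_\tau$ arises as $\theta_\tau$ on taking $T=\tau$, final
  level $f_\tau(\theta)$ and $\theta_{T+1}=\theta$; this problem is
  feasible by \eqref{eq:key}.  The first claim now follows from
  \eqref{eq:backward} and \eqref{eq:key}.

  For the second, let $\sigma$ be least with
  $I_t\cap\dots\cap I_\sigma=\emptyset$.  Clipping successively to
  intervals with a common point is the same as clipping to their
  intersection.  Hence $\pi_t\cdots\pi_{\sigma-1}$ clips to an interval
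  disjoint from $I_\sigma$, and sends all of $I_\sigma$ to one
  endpoint.  This fixes $\theta_t$, and with it all earlier prices and
  levels.
\end{proof}

For strictly convex costs the optimal control is unique.  In that case
no method ignorant of the continuation can commit to $S^*_t$ before
$f_t(J)$ has shrunk to a point, so the look-ahead is the shortest
possible.  Earlier results on shortest horizons are in \cite{CFGZ}
and~\cite{PLM}.

\section{The stagewise construction}
\label{sec:stage}

We now state the procedure of~\cite{CGZ}, with the responses
$x^*_t(\theta)$ supplying the choice among ties which is left open
there.  Fix $\theta_-$ with $x^*_t(\theta_-)=-P_o$ for all $t$.
Smaller parameters give the same responses, so we discard them, which
does not affect Theorem~\ref{thm:main}.  We put
$\sup\emptyset=\theta_-$.

A stage starts at a time $r$, initially $0$, from the level already
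reached.  The \emph{trial path} of $\theta$ has increments
$x^*_t(\theta)$ for $t>r$ and is not clipped.  It \emph{fails} at the
first time $\tau$, if any, at which it is outside $K_\tau$.  It fails
\emph{low} or \emph{high} according as it is then below or above
$K_\tau$.  (An increment of size greater than $E$ always causes
failure, so truncating $X$ changed none of this.)  Let $M$ be the set
of $\theta$ which fail low, and let $\bar\theta=\sup M$.  The store
follows the trial path of $\bar\theta$, at the price of $\bar\theta$,
\begin{compactenum}[(a)]
\item until time $T$, if the path does not fail;
\item until any time $v$ with $r<v<\tau$ at which it is full, if the
  path fails low at $\tau$;
\item until any time $v$ with $r<v<\tau$ at which it is empty, if the
  path fails high at $\tau$.
\end{compactenum}
In cases (b) and (c) the next stage starts at $v$.

\begin{theorem}[{\cite[Theorem~2]{CGZ}}]
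  \label{thm:stage}
  If $\mathbf{P}$ is feasible, then $\bar\theta$ exists at every stage,
  and so does a time $v$ in cases (b) and (c).  For every choice of
  these times, the resulting pair satisfies (i)--(iii).
\end{theorem}

\begin{proof}
  Consider a stage whose remaining problem is feasible, and relabel
  time so that $r=0$.  Apply Theorem~\ref{thm:main} to that problem
  with $\theta_{T+1}=\theta_-$.

  The trial path of $\theta$ agrees with $R_t(\theta)$ until it fails.
  It therefore fails at the first $\tau$ with $\theta\notin I_\tau$;
  put $\tau=T+1$ if there is none.  Low failure gives
  $\theta<\theta_\tau$, high failure gives $\theta>\theta_\tau$, and no
  failure gives $\theta\ge\theta_\tau$.  For $t<\tau$, clipping to
  $I_t$ preserves order and fixes $\theta$.  Hence, for
  $1\le t\le\tau$,
  \begin{equation}
    \label{eq:compare}
    \theta\le\theta_t\ \text{ if }\theta\in M,\qquad
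    \theta\ge\theta_t\ \text{ if }\theta\notin M.
  \end{equation}
  Taking $t=1$ shows that $\bar\theta=\theta_1$.

  Suppose that $\bar\theta$ fails low at $\tau$.  Then
  $\theta_1<\theta_\tau$, so by \eqref{eq:compare} there is $u<\tau$
  with $\theta_1=\dots=\theta_u<\theta_{u+1}$.  The trial path equals
  $S^*$ up to time $u$, and $S^*_u=E$, so $u$ is a permitted restart
  time.  At any permitted time $v$,
  \[
    S^*_v=R_v(\theta_{v+1})\ge R_v(\bar\theta)=E,
  \]
  so the tail of $S^*$ is feasible for the next stage.  As
  in~\cite{CGZ}, $\bar\theta$ fails low again in that stage, so the
  next threshold is at least $\bar\theta$.

  High failure is symmetric, with $0$ in place of $E$.  There
  $\bar\theta$ fails high again, and \eqref{eq:compare} for the next
  stage shows that the next threshold is at most $\bar\theta$.

  Thus every stage is defined, and (iii) holds at the restarts.
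  Between restarts the price is constant, and (i) and (ii) hold by
  construction.
\end{proof}

The proof also gives the locality described in~\cite{CGZ}.  In cases
(b) and (c), $\bar\theta$ is the endpoint of $I_u$ facing $I_\tau$, and
it is not in $I_\tau$.  So $I_u\cap I_\tau=\emptyset$.  If $\tau<T$,
Theorem~\ref{thm:local} shows that the stage uses no cost beyond time
$\tau$.

The two constructions give the same control, although their
multipliers may differ.  Both produce a path with increments
$x^*_t(\theta_t)$ whose parameter rises only when the store is full and
falls only when it is empty.  Suppose that two such paths have
$S_t>S'_t$ on a maximal run $a\le t\le b$, necessarily with
$1\le a\le b<T$.  Then $\theta_a>\theta'_a$.  During the run $S$ is
never empty and $S'$ is never full, so $\theta_{b+1}>\theta'_{b+1}$.
The gap therefore cannot close at time $b+1$, a contradiction.

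\section{The ``small'' store}
\label{sec:small}

A store with no market impact buys at a unit price $c^{(b)}_t$ and
sells at a unit price $c^{(s)}_t\le c^{(b)}_t$.  Its response is
$-P_o$ at reference prices below $c^{(s)}_t$, zero between the two
prices, and $P_i$ above $c^{(b)}_t$.  At a tie, $\kappa$ fixes the size
of the trade.

For example, take $E=3$, $P_i=P_o=2$, $T=4$ and $S^*_0=S^*_4=0$.  Let
buying and selling prices coincide, with values $1,2,5,4$.  The forward
pass gives
\begin{align*}
  I_1&=\{\theta:\theta\ge(1,\tfrac12)\},&
  I_2&=[(1,1),(2,\tfrac34)],\\
  I_3&=[(2,\tfrac12),(5,\tfrac12)],&
  I_4&=\{(4,\tfrac14)\}.
\end{align*}
The backward pass gives $\theta_4=\theta_3=(4,\frac14)$ and
$\theta_2=\theta_1=(2,\frac34)$.  Thus $\mu^*=(2,2,4,4)$ and
$S^*=(0,2,3,1,0)$, for a profit of $10$.  The price changes once,
rising when the store is full.

If trading continued after time $4$, we would instead have
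$I_4=[(4,\frac14),(5,0)]$.  This misses $I_2$, so the first two
purchases are optimal whatever the later prices may be.

\section{Commentary and conclusions}
\label{sec:conclusions}

Theorem~\ref{thm:main} uses convexity only to make the best responses
continuous, nondecreasing and onto $X$.  The rest is the single
line~\eqref{eq:key}.  Complementary slackness holds because the price
is clipped exactly when the level is, and in the same direction.
Locality arises because clipping to two disjoint intervals erases the
starting value.

We have not bounded the running time or the length of the look-ahead.
For some costs no decision can be fixed before time $T$, and for
general convex costs the endpoints of the intervals $I_t$ must be
found numerically.  Fast implementations for piecewise linear or
quadratic costs are described in \cite{SHG,TL,Gir}.

\end{document}
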